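# A Staircase of Efficiency Bounds for the Effect of Treatment on the Treated With a Polytomous Instrumental Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Miao, Sun, Robins and Tchetgen Tchetgen showed that an instrument identifies the effect of treatment on the treated under a separable logistic treatment model. Their estimators need a correct parametric model for the selection bias function. We determine how far this requirement can be relaxed for a bounded outcome and a $K$-level instrument. The instrument has known assignment probabilities, and its effects on the log odds of treatment are unknown, distinct and constant in the covariates. The rest of the log odds is an unknown $s$-Hölder function of $d$ continuous variables whose density is bounded above and below. Under a rank condition, we find the exact local asymptotic minimax variance for the counterfactual mean of the treated, for all but $K-1$ values of $s$. It is the semiparametric efficiency bound $V_2$ if $s>d/4$, a finite constant $V_j$ if $d/(2j)<s<d/(2j-2)$ with $3\le j\le K$, and infinite if $s<d/(2K)$. Every step is strict at laws with a continuous outcome and linear selection bias. Extra instrument levels thus permit root-$n$ estimation well below the usual threshold $d/4$, but at such laws the efficiency bound is then unattainable.

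*Keywords:* Effect of treatment on the treated; Instrumental variable; Minimax lower bound; Multiple robustness; Semiparametric efficiency.

## 1. Introduction

Evaluations of a drug or a social program often concern the people who actually received it. When uptake depends on unmeasured factors, the effect of treatment on the treated (ETT) cannot be recovered by covariate adjustment, and investigators turn to an instrumental variable (IV).

Liu et al. (2015) showed that an IV identifies the ETT if it does not interact with the untreated potential outcome in a logistic model for treatment. Sun et al. (2018) developed the parallel theory for missing data. This identification is nonparametric. Citing the curse of dimensionality (Robins and Ritov, 1997), Liu et al. then use parametric working models for estimation. Their inverse probability weighted (IPW), regression and doubly robust estimators all need the model for the selection bias function to be correct. Park and Tchetgen Tchetgen (2026) study efficient estimation in the separable model with nonparametric nuisance estimates.

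Two questions remain. How little may be assumed about the selection bias function if root-$n$ estimation is to be possible? And when it is possible, can the efficiency bound be attained? For other nonlinear functionals, root-$n$ estimation fails when the nuisance functions have smoothness $s<d/4$ in dimension $d$ (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2009). In the examples of Ritov and Bickel (1990), an information bound is unattainable because the root-$n$ rate itself is.

In this paper we answer both questions for a $K$-level instrument with known assignment probabilities and log odds ratios that are constant in the covariates. Under a rank condition, the root-$n$ threshold is $d/(2K)$. Between $d/4$ and $d/(2K)$, the best attainable variance is a step function of $s$, which we compute away from its jump points. The lower bound holds because a rough selection bias function can imitate certain interactions between the instrument and the outcome, and each step admits one more. The upper bound uses a product of $j$ inverse probability weights, whose bias is a product of $j$ errors.

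Several ingredients have precedents.

- Orthogonality to higher derivatives of a likelihood appears in Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), and Bonhomme, Jochmans and Weidner (2024). Escanciano and Terschuur (2026) study the cost of second-order orthogonality.
- Such derivatives arise as scores for neglected heterogeneity (Chesher, 1984).
- Validity under any one of several working models is studied by Han and Wang (2013), and is linked to higher-order orthogonality in arXiv:2612.31778.
- We use independent undersmoothed fits as in Newey and Robins (2018), and Taylor corrections from independent subsamples as in Koltchinskii and Li (2023).

Our contribution is the construction for the IV model, together with a lower bound over all estimators that matches it in the constant. To our knowledge, both the threshold and the staircase are new.

Section 2 sets out the model. Section 3 states the main theorem and the lower bound, and Section 4 constructs the estimators. Section 5 gives a numerical illustration and Section 6 a discussion. Proofs are in the appendices.

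## 2. Preliminary Results

Let $A$ be a binary treatment, $Y_0$ and $Y_1$ the potential outcomes, and $Y=AY_1+(1-A)Y_0$. The instrument $Z$ takes values in $\{1,\dots,K\}$, $K\ge2$, and has no direct effect on the outcome. The covariates $C$ lie in a unit cube and may be absent. The range of $Y_0$ is either $[0,1]$ or a finite subset of it with at least two points. Put $X=(Y_0,C)$, write $x=(y,c)$, and let $d\ge1$ be the number of continuous coordinates of $X$. We assume:

**(M.1)** $Z$ is independent of $Y_0$ given $C$, and $\rho_z(c)=\Pr(Z=z\mid C=c)$ is known and bounded away from zero.

**(M.2)** The extended propensity score $\pi_z(x)=\Pr(A=1\mid Z=z,X=x)$ satisfies
$$\operatorname{logit}\pi_z(x)=\theta_z+h(x).$$
Here $\theta_1=0$, the $\theta_z$ are distinct and otherwise unknown, and $h$ is unknown with $\|h\|_s<\infty$.

**(M.3)** The density $f$ of $X$ is unknown and bounded away from zero and infinity.

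The norm $\|\cdot\|_s$ is the Hölder norm of order $s>0$ in the continuous coordinates, so $s=1$ means Lipschitz. No smoothness of $f$ or $\rho$ is assumed. The function $h$ comprises the selection bias function and the covariate main effects. The treatment model in the data analysis of Liu et al. is a parametric case of (M.2).

The target is $\psi=E(Y_0\mid A=1)$. Since $\mathrm{ETT}=E(Y\mid A=1)-\psi$, the ETT is root-$n$ estimable exactly when $\psi$ is. We observe $n$ independent copies of $O=(C,Z,A,(1-A)Y)$. Omitting the treated outcomes loses nothing, because their law given $(A=1,Z,C)$ is unrestricted and can be held fixed in the lower bound.

Throughout, we write
$$a=e^h,\quad b_z=e^{\theta_z},\quad G_z=1-\pi_z=\frac1{1+b_za},\quad p_A=\Pr(A=1),\quad \Psi=\frac{A(Y_0-\psi)}{p_A}.$$

Fix a law $P=(f,h,\theta)$ and any $M>0$. Let $\mathcal N_\delta$ consist of the laws $P'=(f',h',\theta')$ in the model with
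$$\|f'-f\|_\infty+\|h'-h\|_\infty+|\theta'-\theta|\le\delta,\qquad \|h'-h\|_s\le M.$$
For a bounded, continuous, nondecreasing loss $\ell:[0,\infty)\to[0,\infty)$, let
$$R_n(\delta)=\inf_{\hat\psi}\sup_{P'\in\mathcal N_\delta}E_{P'}\,\ell\{\sqrt n\,|\hat\psi-\psi(P')|\}.$$
Put $\underline R=\lim_{\delta\downarrow0}\liminf_nR_n(\delta)$, and define $\overline R$ with $\limsup$ in place of $\liminf$.

We say that the *minimax variance* at $P$ is $V$ if $\underline R=\overline R=E\ell(\sqrt V|N|)$ for every such $\ell$, where $N$ is standard normal. For $V=\infty$ the right side means $\sup\ell$. In that case no estimator is uniformly root-$n$ consistent on any $\mathcal N_\delta$.

## 3. Nonparametric Efficiency Bounds

Write $\pi=\pi_Z(X)$. For $j\ge2$, let $\mathcal T_j$ be the space of functions
$$S=\phi(X)+(A-\pi)\Big\{v_Z+\sum_{i=0}^{j-2}u_i(X)\pi^i\Big\},\tag{3.1}$$
where $\phi$ and the $u_i$ are square integrable, $E\phi(X)=0$, and $v\in\mathbb R^K$ has $v_1=0$. Put $S^*=E(S\mid O)$ and
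$$V_j=\sup\big\{\{E(\Psi S)\}^2:\ S\in\mathcal T_j,\ E(S^{*2})\le1\big\}.\tag{3.2}$$

The space $\mathcal T_2$ is the tangent space for $(X,Z,A)$. Hence $V_2$ is the semiparametric efficiency bound, whatever the value of $s$. For $j\ge3$, the terms with $i\ge1$ are interactions between $Z$ and $X$ in the log odds, which (M.2) excludes. Clearly $V_2\le V_3\le\cdots$.

**Condition 1.** The random variables $E\{a(X)^k\mid C\}$, $k=1,\dots,K-1$, are linearly independent.

**Condition 2.** The function $h$ takes at least $K-2$ distinct values.

Condition 1 is automatic for $K=2$. Condition 2 is weaker, and holds whenever $h$ varies with a continuous coordinate.

**Theorem 1.** *Under (M.1)–(M.3) and Condition 1, $V_2,\dots,V_K$ are finite, and the minimax variance at $P$ is*
$$\begin{cases}V_2,& s>d/4,\\ V_j,& d/(2j)<s<d/(2j-2),\quad j=3,\dots,K,\\ \infty,& s<d/(2K).\end{cases}$$
*If only Condition 2 holds, the same is true except possibly for the statements about $V_K$.*

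The lower bound needs neither condition.

**Proposition 1.** *Assume (M.1)–(M.3). If $j=2$, or if $j\ge3$ and $s<d/(2j-2)$, then $\underline R\ge E\ell(\sqrt{V_j}|N|)$.*

Its proof changes $f$ only by smooth factors, so assuming that $f$ is smooth would not help. The next result describes the steps.

**Proposition 2.** *Assume (M.1)–(M.3).*

*(i) $V_j<\infty$ if $j\le K$ and Condition 1 holds, or if $j\le K-1$ and Condition 2 holds.*

*(ii) $V_{K+1}=\infty$. Also $V_K=\infty$ if some $\phi$ in the span of $a,\dots,a^{K-1}$ has $E(\phi\mid C)=0$ and $E(\phi Y_0)\ne0$.*

*(iii) If $V_j=V_{j+1}<\infty$ for some $2\le j\le K-1$, then for almost every $c$ there is a rational function $F_c$ such that $y=F_c\{e^{h(y,c)}\}$ for almost every $y$.*

**Example 1.** Let $Y_0$ be continuous and $h(y,c)=\eta y+h_0(c)$, the linear selection bias used by Liu et al. Under Condition 1,
$$V_2<V_3<\dots<V_K<\infty.$$
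Condition 1 holds, for instance, if $h_0$ is not constant and $Y_0$ is independent of $C$. For $d/(2K)<s<d/4$, root-$n$ estimation is then possible, but no estimator attains the efficiency bound uniformly near $P$.

**Example 2.** Suppose there are no covariates, $Y_0$ is continuous, $h$ is monotone and not constant, and $K\ge3$. Then $V_{K-1}<\infty=V_K$, so the root-$n$ threshold is $1/(2K-2)$. A third instrument level does not lower the threshold $1/4$, but each further level does. In particular, Condition 1 cannot be dropped from Theorem 1.

## 4. Estimation

Fix $j$ with $2\le j\le K$.

### 4.1. A product IPW estimating function

An *index* consists of a number $\lambda$, a function $\gamma(z,c)$, and functions $g_j(x),\dots,g_{K-1}(x)$. The last list is empty if $j=K$. Put
$$\bar\gamma(c)=\sum_z\rho_z(c)\gamma(z,c),\qquad g_0(x)=\lambda y-\bar\gamma(c),\qquad g_1=\dots=g_{j-1}=0.$$
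Let $\omega_z(x;\theta)$ solve the Vandermonde system
$$\sum_{z=1}^K\omega_z(x;\theta)\,b_z^{\,l}=g_l(x),\qquad l=0,\dots,K-1.\tag{4.1}$$

Write $\vartheta=(\theta_2,\dots,\theta_K,\psi)$. Given $j$ guesses $a_1,\dots,a_j$ for $a$, define
$$U(\vartheta;a_1,\dots,a_j)=\gamma(Z,C)+\frac{(1-A)\,\omega_Z(X;\theta)}{\rho_Z(C)}\prod_{i=1}^j\{1+b_Za_i(X)\}-\lambda\{(1-A)Y+A\psi\}.\tag{4.2}$$
This is a function of $O$, because $X$ is observed when $A=0$. Each factor of the product is an inverse probability of remaining untreated. The IPW equations of Liu et al. contain one such factor.

**Proposition 3.** *Under (M.1)–(M.3), for a bounded index and bounded $a_1,\dots,a_j$, at the true $\vartheta$,*
$$E\,U(\vartheta;a_1,\dots,a_j)=-E\Big[\prod_{i=1}^j\Big\{1-\frac{a_i(X)}{a(X)}\Big\}\sum_z\omega_z(X;\theta)\pi_z(X)\Big].\tag{4.3}$$

Thus $U$ is unbiased if, at each $x$, at least one of the $j$ guesses is right. No outcome model is involved.

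### 4.2. Estimating the selection bias function

Suppose $s>d/(2j)$, and choose $\nu\in(0,1)$ with $(1-\nu)js/d>1/2$. Put $\nu_0=\min\{\nu,(1-\nu)s/d\}/3$, and choose an integer $L\ge1$ with $\nu_0(L+1)\ge s/d$. Set aside $1+jL$ disjoint training samples, each of size $n'=\lfloor n/\log n\rfloor$. Let $\mathbb P_n$ denote the average over the remaining $n\{1-o(1)\}$ observations.

In each training sample, retain an untreated unit with $Z=z\in\{1,2\}$ with probability $\rho_{3-z}(C)$, and discard all other units. Among retained units, the probability that $Z=1$ given $X$ is $r=G_1/(G_1+G_2)$. Solving for $a$ gives
$$a=H(r,\theta),\qquad H(r,\theta)=\frac{2r-1}{b_2-(1+b_2)r}.$$

Partition the range of $X$ into $\kappa\asymp n^{1-\nu}$ congruent cubes, treating the values of a discrete outcome separately. In each cube, regress $1(Z=1)$ on the polynomials in $X$ of degree less than $s$ by least squares. The training samples give independent fits $\hat r_0$ and $\hat r_{im}$, for $i\le j$ and $m\le L$. Define
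$$\hat a_i(\cdot\,;\theta)=\sum_{l=0}^L\frac{\partial_r^lH(\hat r_0,\theta)}{l!}\prod_{m=1}^l(\hat r_{im}-\hat r_0).\tag{4.4}$$

Choose $K$ bounded indices and stack the functions (4.2) into a vector $\mathbf U$. Let $\hat\vartheta$ solve
$$\mathbb P_n\mathbf U\{\vartheta;\hat a_1(\cdot\,;\theta),\dots,\hat a_j(\cdot\,;\theta)\}=0.\tag{4.5}$$
We take the root nearest to a consistent preliminary estimator, given in Appendix A. The estimator is arbitrary if any step is undefined.

Let $\mathbf U_0=\mathbf U(\vartheta;a,\dots,a)$, and let $\mathsf J=E\,\partial_\vartheta\mathbf U(\vartheta;a,\dots,a)$ with $a$ held fixed. Both are evaluated at $P$.

**Proposition 4.** *Assume (M.1)–(M.3), $2\le j\le K$ and $s>d/(2j)$, and suppose $\mathsf J$ is invertible. Along every sequence $P_n\in\mathcal N_{\delta_n}$ with $\delta_n\to0$,*
$$\sqrt n\{\hat\vartheta-\vartheta(P_n)\}\rightsquigarrow N\big(0,\ \mathsf J^{-1}E(\mathbf U_0\mathbf U_0^T)\mathsf J^{-T}\big).$$

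### 4.3. Local efficiency

**Proposition 5.** *Under either hypothesis of Proposition 2(i), for every $\varepsilon>0$ there are bounded indices for which $\mathsf J$ is invertible and the asymptotic variance of $\hat\psi$ in Proposition 4 is at most $V_j+\varepsilon$.*

These indices depend on $P$, as is usual for a locally efficient estimator. Indices computed from a wrong working law still give a root-$n$, asymptotically normal estimator, provided $\mathsf J$ is invertible.

## 5. Numerical Illustration

The bounds have a closed form at laws without confounding.

**Example 3.** Suppose that at $P$ the function $h$ depends only on $c$ and is not constant, and that $Y_0$ is independent of $C$ with variance $\sigma^2$. Then Condition 1 holds. Let $T_{0,c},T_{1,c},\dots$ be the orthonormal polynomials for the measure with mass $\rho_z(c)G_z(c)$ at $\pi_z(c)$. For $2\le j\le K$,
$$V_j=\frac{\sigma^2}{p_A^2}\Big\{E\sum_{i=0}^{j-1}T_{i,C}(0)^2-1-p_A\Big\}.\tag{5.1}$$

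Table 1 evaluates (5.1) for five equally likely instrument levels with treatment probabilities $0.1,0.3,0.5,0.7,0.9$. The entries are limits as the covariate effect tends to zero.

*Table 1. Minimax variance with a five-level instrument.*

| Smoothness | Dimension if $s=1$ | Variance$/\sigma^2$ |
|---|---|---|
| $s>d/4$ | $d\le3$ | 19.0 |
| $d/6<s<d/4$ | $d=5$ | 53.6 |
| $d/8<s<d/6$ | $d=7$ | 160.0 |
| $d/10<s<d/8$ | $d=9$ | 931.8 |
| $s<d/10$ | $d\ge11$ | $\infty$ |

The semiparametric efficiency bound is $19\sigma^2$ in every row. With a binary instrument, every row after the first would be infinite.

## 6. Discussion

Under (M.1)–(M.3) and Condition 1, the parametric selection bias model can be replaced by Hölder smoothness of any order above $d/(2K)$, and of no order below it, without losing the root-$n$ rate. Instrument levels that are redundant for identification therefore matter for estimation. Table 1 also shows that the efficiency bound can greatly understate the variance that is attainable uniformly.

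Some cases are not settled here. At $s=d/(2j)$ with $2\le j\le K$, our results only place the risk between those given by $V_j$ and $V_{j+1}$. We have not determined the rate below the root-$n$ threshold, or selected the optimal indices from the data. The lower bound remains valid when $\rho$ is unknown or the instrument effects vary with $C$, but we do not claim that it is sharp in those larger models.

## References

*Any-one robust treatment effect estimation with higher-order Neyman orthogonality* (2026). arXiv:2612.31778.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23, 11–29.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.

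Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica* 52, 865–872.

Escanciano, J. C. and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. *Biometrika* 100, 417–430.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Liu, L., Miao, W., Sun, B., Robins, J. and Tchetgen Tchetgen, E. (2015). Identification and inference for marginal average treatment effect on the treated with an instrumental variable. arXiv:1506.08149.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proc. ICML*.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Park, C. and Tchetgen Tchetgen, E. (2026). Nonparametric inference with an instrumental variable under a separable binary treatment choice model. Preprint (cited from memory).

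Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Sun, B., Liu, L., Miao, W., Wirth, K., Robins, J. and Tchetgen Tchetgen, E. (2018). Semiparametric estimation with data missing not at random using an instrumental variable. *Statist. Sinica* 28, 1965–1983.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* 83, 1–13.

## Appendix A. Proofs of propositions

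### Proof of Proposition 1

We use the Hájek–Le Cam theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that for each real $\tau$, under $\mathsf Q_{n,0}$,
$$\log\frac{d\mathsf Q_{n,\tau}}{d\mathsf Q_{n,0}}=\tau W_n-\frac{\tau^2I}2+o_P(1),\qquad W_n\rightsquigarrow N(0,I),\quad I>0.\tag{A.1}$$
Then for any statistics $T_n$ and any real $\dot\psi$,
$$\sup_{F\text{ finite}}\liminf_n\max_{\tau\in F}E_{n,\tau}\ell(|T_n-\tau\dot\psi|)\ge E\ell(|\dot\psi|I^{-1/2}|N|).\tag{A.2}$$

Fix $S\in\mathcal T_j$ with infinitely differentiable $\phi,u_i$ and with $I=E(S^{*2})>0$. Put $\dot\psi=E(\Psi S)$. Such $S$ are dense in $\mathcal T_j$, so the supremum of $\dot\psi^2/I$ over them is $V_j$, whether finite or not. It suffices to bound $\underline R$ below by the right side of (A.2). Below, $\tau$ is fixed and $t=\tau/\sqrt n$.

*Step 1: the priors.* Let $\Lambda$ be the logistic distribution function. Its $i$th derivative is $\Lambda(1-\Lambda)$ times a polynomial in $\Lambda$ of exact degree $i-1$. Hence there are smooth functions $e_1,\dots,e_{j-1}$ with
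$$\pi_zG_z\sum_{i=0}^{j-2}u_i\pi_z^i=\sum_{i=1}^{j-1}e_i\,\Lambda^{(i)}(\theta_z+h).\tag{A.3}$$

Choose $\mu>0$, requiring $(1+\mu)(j-1)s/d<1/2$ if $j\ge3$. Partition the range of $X$ into $k\asymp n^{1+\mu}$ congruent cubes $B$ with centres $x_B$. Take smooth functions $0\le\chi_B\le1$, supported in the interior of $B$ and equal to one outside a fraction $O(1/\log n)$ of $B$. They can be chosen with derivatives of order $l$ bounded by $O\{(k^{1/d}\log n)^l\}$. Put $\epsilon=k^{-s/d}(\log n)^{-s-1}$.

For labels $\xi_B\in\{0,\dots,j-1\}$, let $P_{\tau,\xi}$ have parameters
$$f(1+t\phi),\qquad h+te_1+\epsilon\sum_B\xi_B\chi_B,\qquad\theta+tv.$$
The perturbation of $h$ has Hölder norm $o(1)$ uniformly in $\xi$. All these laws therefore lie in any given $\mathcal N_\delta$ for large $n$.

Under the prior $\Pi_\tau$, the labels are independent with
$$\Pi_\tau(\xi_B=m)=\frac1j+t\sum_{i=2}^{j-1}e_i(x_B)\,\epsilon^{-i}(-1)^{i-m}\binom im.$$
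These numbers sum to one. They are positive for large $n$, because the sum is empty if $j=2$ and $t\epsilon^{-(j-1)}\to0$ if $j\ge3$. For smooth $F$, the mean value theorem for finite differences gives
$$E_{\Pi_\tau}F(\epsilon\xi_B)-E_{\Pi_0}F(\epsilon\xi_B)=t\sum_{i=2}^{j-1}e_i(x_B)F^{(i)}(\epsilon_i),\qquad 0\le\epsilon_i\le i\epsilon.\tag{A.4}$$

Let $p$ and $p_{\tau,\xi}$ be the densities of $(X,Z,A)$ under $P$ and $P_{\tau,\xi}$, and put $\bar p_\tau=E_{\Pi_\tau}p_{\tau,\xi}$. Then $p_{0,\xi}/p\to1$ uniformly. By (A.3) and (A.4), the function $\sqrt n(\bar p_\tau/\bar p_0-1)$ is uniformly bounded, and it equals $\tau S+o(1)$ uniformly on the sets where $\chi_B=1$. Thus
$$\sqrt n(\bar p_\tau/\bar p_0-1)\to\tau S\quad\text{in }L^2(P).\tag{A.5}$$

*Step 2: the target.* For uniformly bounded $F_n$, the integral $\int F_np_{\tau,\xi}$ is a sum of $k$ independent terms of size $O(1/k)$. So under $\Pi_\tau$,
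$$\int F_np_{\tau,\xi}=\int F_n\bar p_\tau+O_P(k^{-1/2})=\int F_n\bar p_\tau+o_P(n^{-1/2}).\tag{A.6}$$
Apply this to $AY_0$ and to $A$, and use (A.5). With $\psi_n$ the value of $E(Y_0\mid A=1)$ under $\bar p_0$, we obtain
$$\sqrt n\{\psi(P_{\tau,\xi})-\psi_n\}=\tau\dot\psi+o_P(1).\tag{A.7}$$

*Step 3: a more informative experiment.* Define
$$p^*_{\tau,\xi}=p_{\tau,\xi}+t\,p\,(S^*-S).$$
This is positive for large $n$. Since $E(S^*-S\mid O)=0$, it is a density for $(X,Z,A)$ that induces the same law of $O$ as $p_{\tau,\xi}$. We may therefore let the statistician observe $n$ complete draws from $p^*_{\tau,\xi}$. Let $\mathsf Q_{n,\tau}$ be their joint law after averaging over $\Pi_\tau$, and put $\bar p^*_\tau=E_{\Pi_\tau}p^*_{\tau,\xi}$.

The marginal law of $(X,Z)$ under $p^*_{\tau,\xi}$ does not involve $\xi$, and for $x\in B$ the density involves only $\xi_B$. Given all the $(X_i,Z_i)$, the treatments in different cubes are thus independent under $\mathsf Q_{n,\tau}$. Write $m_{B,\tau}$ for the conditional probability of the treatments observed in $B$. Then
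$$\log\frac{d\mathsf Q_{n,\tau}}{d\mathsf Q_{n,0}}=\sum_{i=1}^n\log\frac{\bar p^*_\tau}{\bar p^*_0}(X_i,Z_i,A_i)+\sum_B\Delta_B,\tag{A.8}$$
where
$$\Delta_B=\log\frac{m_{B,\tau}}{m_{B,0}}-\sum_{i:X_i\in B}\log\frac{\bar p^*_\tau(A_i\mid X_i,Z_i)}{\bar p^*_0(A_i\mid X_i,Z_i)}.$$

*Step 4: the second sum in (A.8) is negligible.* If $B$ contains at most one observation, then $\Delta_B=0$. The number of other cubes is $O_P(n^2/k)=o_P(n)$. For a large fixed $N_0$, the probability that any cube contains more than $N_0$ observations is $O\{k(n/k)^{N_0+1}\}=o(1)$.

Consider a cube with at most $N_0$ observations. Given $\xi_B$, the probability of its treatments is bounded below and is a smooth function of $(t,\epsilon\xi_B)$ with bounded derivatives. By (A.4), each likelihood ratio in $\Delta_B$ is $1+O(n^{-1/2})$. Each also has conditional mean one under $\mathsf Q_{n,0}$. Hence $\Delta_B$ has conditional mean $O(1/n)$ and conditional variance $O(1/n)$. Conditional independence gives $\sum_B\Delta_B=o_P(1)$.

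*Step 5: the first sum.* Put $\zeta_n=\sqrt n(\bar p^*_\tau/\bar p^*_0-1)$. It is uniformly bounded, has mean zero under $\bar p_0^*=\bar p_0$, and tends to $\tau S^*$ in $L^2(P)$ by (A.5). Let
$$W_n=n^{-1/2}\sum_i\Big\{S^*(O_i)-\int S^*\bar p_0\Big\}.$$
Given $\xi$, the observations are independent with density $p_{0,\xi}=p\{1+o(1)\}$. By (A.6), the conditional means of $\zeta_n$ and of the summands of $W_n$ are $o_P(n^{-1/2})$. The conditional central limit theorem and Chebyshev's inequality give
$$W_n\rightsquigarrow N(0,I),\qquad n^{-1/2}\sum_i\zeta_n=\tau W_n+o_P(1),\qquad n^{-1}\sum_i\zeta_n^2=\tau^2I+o_P(1).$$
Expanding the logarithm proves (A.1).

The maximum risk over $\mathcal N_\delta$ is at least the Bayes risk under each $\Pi_\tau$. Since $\ell$ is bounded and uniformly continuous, (A.7) shows that this Bayes risk is $E_{n,\tau}\ell(|T_n-\tau\dot\psi|)+o(1)$, where $T_n=\sqrt n(\hat\psi-\psi_n)$. Now apply (A.2). ∎

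### Proof of Proposition 3

Fix $x$ and put $D=\prod_i(1-a_i/a)$. Polynomial division in $b$ gives
$$\prod_{i=1}^j(1+ba_i)=(1+ba)Q(b)+D,\qquad\deg Q\le j-1,\quad Q(0)=1-D.$$
By (4.1), $\sum_z\omega_zQ(b_z)=g_0Q(0)$ and $\sum_z\omega_z=g_0$. The conditional mean of the middle term of (4.2) given $X=x$ is therefore
$$\sum_z\omega_zG_z\prod_i(1+b_za_i)=g_0(1-D)+D\sum_z\omega_zG_z=g_0-D\sum_z\omega_z\pi_z.$$
The other terms of (4.2) have total mean $E\bar\gamma(C)-\lambda EY_0=-Eg_0(X)$. ∎

### Two lemmas

Fix $\lambda$. Every square-integrable function of $O$ has a unique representation
$$\varphi=\gamma(Z,C)+\frac{(1-A)w_Z(X)}{\rho_Z(C)}-\lambda\{(1-A)Y+A\psi\}.\tag{A.9}$$

**Lemma 1.** *For $2\le j\le K$, the following are equivalent.*

*(a) $E\varphi=0$, and $E(\varphi S)=\lambda p_AE(\Psi S)$ for all $S\in\mathcal T_j$ with $v=0$.*

*(b) For almost every $x$ and every polynomial $Q$ of degree at most $j-1$,*
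$$\sum_zw_zG_zQ(\pi_z)=\{\lambda y-\bar\gamma(c)\}Q(0).\tag{A.10}$$

*(c) $\varphi=U(\vartheta;a,\dots,a)$ for a square-integrable index with this $\lambda$ and $\gamma$.*

*When they hold, every $S\in\mathcal T_j$ satisfies*
$$\lambda p_AE(\Psi S)-E(\varphi S)=E\sum_zv_zw_zG_z\pi_z=\sum_{z\ge2}v_z\,E\,\partial_{\theta_z}U.\tag{A.11}$$

*Proof.* Put $\varphi'=\varphi-\lambda p_A\Psi=\gamma+(1-A)w_Z/\rho_Z-\lambda Y_0$. Then
$$E(\varphi'\mid X)=\bar\gamma+\sum_zw_zG_z-\lambda Y_0,\qquad E\{\varphi'(A-\pi)\mid X,Z=z\}=-\frac{w_zG_z\pi_z}{\rho_z}.$$
These formulas give the equivalence of (a) and (b), and the first equality in (A.11).

Next put $\omega_z=w_zG_z^j$. For $l\le j-1$,
$$\sum_z\omega_zb_z^l=a^{-l}\sum_zw_zG_z\,\pi_z^l(1-\pi_z)^{j-1-l}.$$
The polynomials $\pi^l(1-\pi)^{j-1-l}$ form a basis for degree at most $j-1$, and they equal $1(l=0)$ at zero. So (b) is equivalent to the first $j$ equations in (4.1). The remaining equations define $g_j,\dots,g_{K-1}$. This proves the equivalence with (c).

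Finally, $U(\vartheta;a,\dots,a)$ has mean zero under every $\theta$ when $f$ and $a$ are fixed and $\psi$ is the corresponding target. Differentiate this identity in the direction $v$. The score is $(A-\pi)v_Z$, the derivative of $\psi$ is $E\{\Psi(A-\pi)v_Z\}$, and $E\,\partial_\psi U=-\lambda p_A$. This gives the last expression in (A.11). ∎

For $v$ with $v_1=0$, let $Q_{v,x}$ be the polynomial of degree at most $K-1$ with $Q_{v,x}(\pi_z)=v_z\pi_z$ for every $z$.

**Lemma 2.** *(a) $Q_{v,x}(0)$ is a polynomial in $a(x)$. The map from $v$ to this polynomial is a linear bijection onto the span of the monomials $a,\dots,a^{K-1}$.*

*(b) Under either hypothesis of Proposition 2(i), the vectors $E\,\partial_\theta U$ from bounded indices with $\lambda=0$ span $\mathbb R^{K-1}$.*

*Proof.* Put $B_z=\prod_{z'\ne z}(b_z-b_{z'})$. Since $\pi_z-\pi_{z'}=a(b_z-b_{z'})G_zG_{z'}$, Lagrange's formula gives
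$$Q_{v,x}(0)=(-1)^{K-1}\Big(\prod_zb_z\Big)\,a\sum_z\frac{v_z(1+b_za)^{K-2}}{B_z}.\tag{A.12}$$
For $K\ge3$, it also shows that the coefficient of degree $K-1$ in $Q_{v,x}$ is a positive multiple of
$$\sum_z\frac{v_zb_z(1+b_za)^{K-3}}{B_z}.\tag{A.13}$$

We use the following fact. A vector $(y_z)$ satisfies $\sum_zy_zb_z^l/B_z=0$ for $l=0,\dots,m$ exactly when $y_z$ is a polynomial in $b_z$ of degree at most $K-2-m$. Indeed, divided differences of order $K-1$ annihilate polynomials of degree at most $K-2$, and the two spaces have equal dimension.

With $m=K-2$, the fact shows that (A.12) is the zero polynomial only if $v$ is constant, hence zero. Counting dimensions proves (a).

For (b), suppose $v$ is orthogonal to all the stated vectors. By (A.11),
$$E\sum_zw_zG_zQ_{v,X}(\pi_z)=0$$
for all bounded $(\gamma,w)$ satisfying (A.10) with $\lambda=0$. Consider the moments $\sum_zw_zG_z\pi_z^i$. The moment with $i=0$ may be any bounded function of $c$, those with $1\le i<j$ vanish, and those with $j\le i\le K-1$ may be any bounded functions of $x$. It follows that
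$$E\{Q_{v,X}(0)\mid C\}=0.\tag{A.14}$$
If $j\le K-1$, it also follows that (A.13) vanishes almost everywhere, and hence everywhere by continuity.

Under Condition 1, (A.14) and part (a) give $v=0$.

Under Condition 2 with $j\le K-1$, (A.13) is a polynomial in $a$ of degree at most $K-3$ with $K-2$ zeros, so it is identically zero. The fact with $m=K-3$ shows that $v_zb_z$ is affine in $b_z$. As $v_1=0$, we have $v_z=t(1/b_z-1)$ for some $t$. Then $v_z\pi_z=t\{a-(1+a)\pi_z\}$, so $Q_{v,x}(0)=ta$. Now (A.14) forces $t=0$. ∎

### Proof of Propositions 2 and 5

Call $\varphi(O)$ a *gradient of order $j$* if it is square integrable, has mean zero, and satisfies $E(\varphi S)=E(\Psi S)$ for all $S\in\mathcal T_j$. By the Riesz representation theorem, a gradient exists exactly when $V_j<\infty$. In that case there is a unique gradient $\varphi_j$ of least variance. It lies in the closure of $\{S^*:S\in\mathcal T_j\}$ and has variance $V_j$. By Lemma 1, for $j\le K$ the gradients are exactly the functions $U(\vartheta;a,\dots,a)$ with $\lambda=1/p_A$ and $E\,\partial_\theta U=0$.

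*Proposition 2(i) and Proposition 5.* Lemma 2(b) provides $U_1,\dots,U_{K-1}$ with bounded indices, $\lambda=0$ and an invertible matrix of expected $\theta$-derivatives. Take any $U_K$ with a bounded index and $\lambda=1/p_A$. Since $E\,\partial_\psi U_K=-1$, the matrix $\mathsf J$ is block triangular and invertible.

The last component of $-\mathsf J^{-1}\mathbf U_0$ is $U_K$ minus the combination of $U_1,\dots,U_{K-1}$ with the same expected $\theta$-derivative. This is a gradient, so $V_j<\infty$.

Now let the index of $U_K$ approach that of $\varphi_j$ in $L^2$ through bounded indices. Then $U_K\to\varphi_j$ in $L^2$, and $E\,\partial_\theta U_K\to0$ by (A.11). The variance of the last component therefore tends to $V_j$.

*Proposition 2(ii).* Suppose $S\in\mathcal T_j$ vanishes when $A=0$ and has $E(\phi\mid C)=0$. Then $E(S\mid Z,C)=0$, so $S^*=0$. Also $AS=S$, so $E(\Psi S)=E(\phi Y_0)/p_A$. If this is nonzero, rescaling $S$ shows that $V_j=\infty$.

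When $A=0$, (3.1) has the form
$$S=Q_x(\pi_z)-v_z\pi_z,\tag{A.15}$$
where $Q_x$ is any polynomial of degree at most $j-1$ with square-integrable coefficients and $Q_x(0)=\phi(x)$.

For $j=K+1$, take $v=0$, $\phi=Y_0-E(Y_0\mid C)$ and $Q_x(\pi)=\phi(x)\prod_z\{1-\pi/\pi_z(x)\}$. Here $E(\phi Y_0)=E\operatorname{Var}(Y_0\mid C)>0$. For $j=K$ and the stated $\phi$, use Lemma 2(a) to choose $v$ with $Q_{v,x}(0)=\phi(x)$, and take $Q_x=Q_{v,x}$.

*Proposition 2(iii).* The function $\varphi_{j+1}$ is a gradient of order $j$. If its variance is $V_j$, then $\varphi_{j+1}=\varphi_j$. Write this function as in (A.9) with $\lambda=1/p_A$.

The functions of $(z,x)$ that are polynomials of degree at most $j-1$ in $\pi_z(x)$, for almost every $x$, form a closed subspace of $L^2$. Adding the finite-dimensional space of functions $v_z\pi_z$ keeps it closed. So $\varphi_j$ has the form (A.15) when $A=0$, and
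$$w_z=\rho_z\{Q_x(\pi_z)+\lambda y-v_z\pi_z-\gamma(z,c)\}.$$

Let $T$ be the monic orthogonal polynomial of degree $j$ for the masses $\rho_zG_z$ at the $K>j$ points $\pi_z$. Its zeros lie in $(0,1)$, so $T(0)\ne0$. Since $\varphi_j$ is a gradient of order $j+1$, (A.10) applies with $Q=T$. By orthogonality,
$$\lambda y=\bar\gamma(c)-\frac1{T(0)}\sum_z\rho_zG_z\{v_z\pi_z+\gamma(z,c)\}T(\pi_z).$$
For fixed $c$, the quantities $\pi_z$, $G_z$ and the coefficients of $T$ are rational functions of $a$. So is the right side. ∎

### Proof of Proposition 4

A subscript $n$ on $a$, $r$, $f$, $\theta$ or $\vartheta$ denotes its value under $P_n$. The functions $r_n$ have bounded Hölder norms and converge uniformly to $r$. At the truth, the denominator of $H$ equals $(b_2-1)/\{2+(1+b_2)a\}$, which is bounded away from zero. So $H$ is smooth with bounded derivatives near the relevant values.

*Step 1: the regression fits.* The retention probability and the density of retained locations are bounded above and below. Also $n'/\kappa$ grows polynomially. By Bernstein's inequality and a union bound, with probability tending to one, every cube in every training sample has $\asymp n'/\kappa$ retained points, and its rescaled polynomial Gram matrix has eigenvalues bounded above and below.

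Condition on such locations. At each $x$, a fit is a weighted sum of the independent Bernoulli labels in the cube containing $x$. The weights are $O(\kappa/n')$ and reproduce polynomials of degree less than $s$. The fits are therefore bounded and independent across cubes and samples. Uniformly in $x$, they have bias $O(\kappa^{-s/d})$ and variance $O(\kappa/n')$. Hoeffding's inequality for the polynomial coefficients shows that, with probability tending to one, all fits are within $n^{-\nu_0}$ of $r_n$ in supremum norm.

*Step 2: the product of errors.* Condition also on an $\hat r_0$ with this accuracy, and write $E'$ for the resulting expectation. Put $\hat a_i=\hat a_i(\cdot\,;\theta_n)$. The factors in (4.4) are independent, so Taylor's theorem gives, uniformly in $x$,
$$E'\hat a_i=\sum_{l=0}^L\frac{\partial_r^lH(\hat r_0,\theta_n)}{l!}(r_n-\hat r_0)^l+O(\kappa^{-s/d})=a_n+O(\kappa^{-s/d}).$$
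The factors are also bounded, so $E'(\hat a_i-a_n)^2=O(\kappa/n'+\kappa^{-2s/d})$.

By Proposition 3, given the training data, the mean of each component of $\mathbf U(\vartheta_n;\hat a_1,\dots,\hat a_j)$ has the form
$$\mathcal B_n=\int F_n(x)\prod_{i=1}^j\{\hat a_i(x)-a_n(x)\}\,dx,$$
with $F_n$ bounded and nonrandom. The $\hat a_i$ are conditionally independent, so
$$E'\mathcal B_n=O(\kappa^{-js/d})=o(n^{-1/2}).$$
The $\kappa$ cubes contribute independently. The Cauchy–Schwarz inequality within each cube, together with $j\ge2$, gives
$$\operatorname{Var}'(\mathcal B_n)=O\big\{\kappa^{-1}(\kappa/n'+\kappa^{-2s/d})^j\big\}=O\big(\kappa/n'^2+\kappa^{-2js/d}\big)=o(1/n).$$
Hence $\mathcal B_n=o_P(n^{-1/2})$.

*Step 3: the estimating equation.* Write $\hat{\mathbf U}(\vartheta')$ for the left side of (4.5) at $\vartheta'$. By Step 1, $\|\hat a_i-a_n\|_\infty=o_P(1)$. Step 2 and Chebyshev's inequality conditional on the training data give
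$$\sqrt n\,\hat{\mathbf U}(\vartheta_n)=\sqrt n\,\mathbb P_n\mathbf U(\vartheta_n;a_n,\dots,a_n)+o_P(1)\rightsquigarrow N\{0,E(\mathbf U_0\mathbf U_0^T)\}.$$

On a small fixed ball around $\vartheta$, the functions $\hat a_i(\cdot\,;\theta')$ and their $\theta'$-derivatives converge uniformly in probability to those of $H(r,\theta')$. The summands have bounded second derivatives in $\vartheta'$. So $\partial\hat{\mathbf U}$ converges uniformly in probability to the derivative of
$$\vartheta'\mapsto E\,\mathbf U\{\vartheta';H(r,\theta'),\dots,H(r,\theta')\}.$$
At $\vartheta$ this derivative is $\mathsf J$. The contribution through the guesses $a_i$ vanishes, because (4.3) is a product of at least two errors.

Shrink the ball so that $\|\mathrm{Id}-\mathsf J^{-1}\partial\hat{\mathbf U}\|\le1/2$ on it with probability tending to one. By the contraction principle, with probability tending to one the ball contains exactly one root. That root equals $\vartheta_n-\mathsf J^{-1}\hat{\mathbf U}(\vartheta_n)+o_P(n^{-1/2})$. It is, with probability tending to one, the root nearest to any consistent estimator.

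*Step 4: a preliminary estimator.* Put $q=(2r-1)/(1-r)=(b_2-1)\pi_1$. This function has constant sign and is bounded away from zero. The number $t=1/(b_2-1)$ solves
$$E\frac{(1-A)1(Z=1)}{\rho_1(C)\{1-tq(X)\}}=1.$$
The left side is strictly monotone on the interval where $\sup_x tq(x)<1$, and the solution is interior to it. With probability tending to one, the sample version based on $\hat r_0$ is monotone too. It converges at points on either side of the solution, so its root is consistent.

This gives a consistent estimate of $b_2$ and, through $H$, a uniformly consistent estimate of $a$. The remaining parameters are estimated consistently from the sample versions of the linear equations
$$E\frac{(1-A)1(Z=z)\{1+b_za(X)\}}{\rho_z(C)}=1,\qquad p_A\psi=E\{(1-A)Yb_Za(X)\}.\qquad∎$$

### Proof of Theorem 1

Finiteness is Proposition 2(i). Proposition 1 gives the lower bound in each range. In the last range we apply it with $j=K+1$ and use Proposition 2(ii).

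For the upper bound, take the indices of Proposition 5. By Proposition 4, along every sequence $P_n\in\mathcal N_{\delta_n}$ with $\delta_n\to0$, the limiting risk of $\hat\psi$ is at most $E\ell\{(V_j+\varepsilon)^{1/2}|N|\}$. If $\overline R$ exceeded this value, a diagonal choice of nearly least favourable laws would give a sequence contradicting that bound. Let $\varepsilon\downarrow0$. ∎

## Appendix B. Proofs for the examples

**Example 1.** An identity $y=F_c\{e^{\eta y+h_0(c)}\}$ with $F_c$ rational cannot hold on an interval. If $\eta=0$, its right side is constant. If $\eta\ne0$, it would make the logarithm a rational function. Parts (i) and (iii) of Proposition 2 give the strict inequalities.

If $Y_0$ is independent of $C$, then $E(a^k\mid C)$ is a positive multiple of $e^{kh_0(C)}$. These variables are linearly independent when the continuous function $h_0$ is not constant. ∎

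**Example 2.** Condition 2 holds, so $V_{K-1}<\infty$. The function $\phi=a^2/E(a^2)-a/E(a)$ has mean zero. Moreover, $E(\phi Y_0)$ is a positive multiple of the covariance of $a(Y_0)$ and $Y_0$ under the density proportional to $af$. This covariance is nonzero because $a$ is monotone and not constant. Proposition 2(ii) gives $V_K=\infty$.

Proposition 1 with $j=K$ now excludes root-$n$ estimation for $s<1/(2K-2)$. Propositions 4 and 5 with $j=K-1$ provide it for $s>1/(2K-2)$. ∎

**Example 3.** Condition 1 holds as in Example 1. Put $k_c(\pi)=\sum_{i<j}T_{i,c}(0)T_{i,c}(\pi)$, so that $\sum_z\rho_zG_zk_c(\pi_z)Q(\pi_z)=Q(0)$ whenever $\deg Q<j$. Consider
$$\varphi=(1-A)(Y-\psi)\{k_C(\pi)-1\}/p_A.$$
It has the form (A.9) with $\lambda=1/p_A$, $\gamma=\lambda\psi$ and $w_z=\lambda\rho_z(y-\psi)k_c(\pi_z)$, and it satisfies (A.10). Here $Y_0$ is independent of $(A,Z,C)$ and has mean $\psi$, so (A.11) vanishes. Thus $\varphi$ is a gradient of order $j$.

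It also equals $S^*$ for the $S$ given by (A.15) with $v=0$ and $Q_x=\lambda(y-\psi)(k_c-1)$. Hence $\varphi=\varphi_j$. Finally,
$$E\sum_z\rho_zG_z\{k_C(\pi_z)-1\}^2=E\,k_C(0)-2+(1-p_A),$$
which gives (5.1). ∎
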